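# TREE DEPTH UNDER REMASKING: GENERIC LOWER BOUNDS FOR EXACT DETERMINISTIC SAMPLING AND A FIVE-ROUND EXCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every value is committed once, exact deterministic unmasking of a ferromagnetic Ising model takes as many rounds as the tree depth of its graph. We ask how far remasking can lower this count, for samplers that draw from exact one-coordinate conditionals and stop within a bounded number of rounds. For every graph, every alphabet with at least three symbols, and almost every choice of pairwise potentials, we prove that it saves no rounds: every exact deterministic planner needs tree depth many in the worst case. The planner may know the target and adapt to all its draws. For almost every Ising model, we prove the same for adaptive planners on forests and complete graphs, and for fixed remasking schedules on all graphs. The Ising bounds fail without genericity or without determinism. We construct ferromagnets on $n$ spins, of tree depth $n/4+1$, that a fixed remasking schedule samples exactly in five rounds. We also construct an open set of ferromagnets of linear tree depth that randomly chosen masks sample exactly in three rounds.

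## 1 INTRODUCTION

A masked model samples several coordinates in one round by drawing them independently given the visible context. Anonymous (2027) determined the cost of doing this without error. For a ferromagnetic Ising model on a graph $G$, the optimal number of rounds is the tree depth $\mathrm{td}(G)$, and deterministic adaptation to sampled values does not help.

That theorem assumes that a sampled value is never withdrawn. The output then determines the whole trajectory, the KL error is a sum of nonnegative terms over rounds, and an exact sampler must be exact in every round. Remasking removes all three properties. A sampler can draw a rough draft, use it as context, and discard it. Many trajectories lead to the same output, and their errors can cancel.

We show that such cancellation can reduce a linear round count to a constant. We also show that, for deterministic planners in the settings below, any saving is confined to a set of targets of measure zero. There are four results.

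1. **Adaptive remasking on every graph.** For almost every pairwise model with at least three symbols, the optimal worst-case round count of an exact deterministic remasking planner is $\mathrm{td}(G)$ (Theorem 1).
2. **Adaptive remasking of binary spins.** For almost every Ising model, the same equality holds on forests and complete graphs. It holds within a constant factor on square grids, and within a polynomial on all graphs (Theorem 2).
3. **Fixed remasking of binary spins.** On every graph, exact fixed schedules need $\mathrm{td}(G)$ rounds for almost every Ising model, and for every ferromagnet in a sufficiently strong field of one sign (Theorem 3).
4. **Exceptions.** Five fixed rounds suffice for certain tuned ferromagnets of linear tree depth (Theorem 4). Three rounds suffice on an open set of such ferromagnets if the masks are random, with a target-dependent law (Theorem 5).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower bounds and Section 5 the examples. The appendices contain complete proofs.

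## 2 RELATED WORK

**Commit-once round complexity.** The closest work is Anonymous (2027), whose elimination-forest schedule supplies the upper bound matching our lower bounds. Bansal et al. (2026) give exact bisection samplers for random walks. Wen et al. (2026) prove round lower bounds for deterministic adaptive rules under a KL budget. Li et al. (2026) show that mixtures of schedules can outperform all such rules. These lower bounds all assume that values are never revised.

**Remasking and revision.** Wang et al. (2025) develop remasking samplers for discrete diffusion. Jiang et al. (2025) prove that remasking and revision add expressive power when the predictor is a freely designed shallow circuit. Our predictor is always the true conditional of the target. Zhang et al. (2026) show, under a support-violation assumption, that finitely many remasking steps cannot guarantee zero error. Our targets have full support and admit exact samplers, so the question is the number of rounds. Oracle lower bounds such as that of Anari et al. (2024) hide the target from the algorithm, whereas our planners know it.

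**Combinatorial tools.** Tree depth is characterized by centered colorings (Nešetřil & Ossona de Mendez, 2012). Remasking leads to a related problem with overlapping color classes. Lemma 3 extends to connected subgraphs the theorem of Lovász (1970) that a hypergraph is two-colorable if any $j\ge1$ edges cover more than $j$ vertices. For complete graphs we use the equal-unions argument of Lindström (1972). For grids we follow the strategy of Bose et al. (2022): remove rare colors, then route through well-separated representatives.

**Probabilistic tools.** Passing from generic parameters to an identity is a standard step in faithfulness proofs (Meek, 1995). Theorem 3 uses the FKG inequality (Fortuin et al., 1971) and the four-replica proof of the Griffiths–Hurst–Sherman (GHS) inequality (Ellis & Monroe, 1975). Its comparison of associated and independent variables is the supermodular comparison of Christofides & Vaggelatou (2004).

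**The remaining gap.** To our knowledge, no earlier result determines the exact round count on arbitrary graphs once remasking is allowed. Such a result requires an argument that does not charge errors round by round.

## 3 REMASKING PLANNERS AND GENERIC TARGETS

### 3.1 Targets and Planners

Let $G=(V,E)$ have $n\ge1$ vertices. A *pairwise model* on the alphabet $\{0,\dots,q-1\}$ is a law

$$\mu(x)\propto\exp\Big(\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big)$$

with real potentials $\theta$. For $q=2$ these are the Ising models, written in $\pm1$ spins with couplings $J_{uv}$ and fields $h_v$. "Almost every" refers to Lebesgue measure on the parameters. Ferromagnets, defined by $J_{uv}>0$ on every edge, form an open set. A statement about almost every Ising model therefore applies to almost every ferromagnet.

The tree depth of the empty graph is $0$. For a disconnected graph it is the maximum over components, and for a connected graph it is $1+\min_v\mathrm{td}(G-v)$.

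In round $t$, a sampler chooses a *context* $S_t\subseteq S_{t-1}\cup D_{t-1}$, with $S_1=\emptyset$, and masks all other coordinates. It then chooses $D_t\subseteq V\setminus S_t$ and draws

$$x_i\sim\mu(X_i\in\cdot\mid X_{S_t}=x_{S_t})\qquad\text{independently for }i\in D_t.$$

It may stop and output $x$ after any round with $S_t\cup D_t=V$. Commit-once sampling is the case $S_t=S_{t-1}\cup D_{t-1}$.

A *planner* makes these choices as a deterministic function of all earlier draws and stops within a bounded number of rounds. It is thus a finite decision tree. The tree may be chosen with full knowledge of $\mu$, so deterministic rules based on confidence scores are included. A *fixed schedule* is a planner that ignores the draws. A planner is *exact* for $\mu$ if its output has law $\mu$.

For a configuration $x$, the *$x$-trajectory* is the run in which every draw at each vertex $i$ returns $x_i$. It has positive probability and outputs $x$. For a commit-once planner, every run has this form.

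### 3.2 Generic Exactness and Traps

Call a planner *universal* if it is exact for every pairwise model on $G$ with the given alphabet.

**Proposition 1** (Generic exactness is universal). *Fix $G$ and $q$. For almost every $\theta$, every planner that is exact for $\theta$ is universal.*

A planner designed for one generic target can therefore be tested on any other target. We use low-temperature targets of the following kind.

**Definition 1** (Trap). *A trap for sets $S_1,\dots,S_R\subseteq V$ consists of a nonempty set $U\subseteq V$ and a sum $\Phi$ of vertex and edge terms on $G[U]$ such that:*

1. *$\Phi(\mathbf 0)=0$, and $\Phi$ takes values in $\{-1\}\cup[0,\infty)$;*
2. *if $\Phi(x)=-1$, then $x$ has a nonzero entry on every nonempty set $S_t\cap U$;*
3. *for each $i\in U$, some $x$ with $\Phi(x)=-1$ has $x_i=0$.*

**Proposition 2** (Traps exclude universality). *The contexts on the $\mathbf 0$-trajectory of a universal planner admit no trap.*

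**Proof sketch.** Under the law proportional to $e^{-\beta\Phi}$, the configuration $\mathbf 0$ becomes arbitrarily unlikely as $\beta$ grows. Each draw on the $\mathbf 0$-trajectory keeps probability at least $q^{-n}$. Other trajectories can only add probability to this output. Appendix A proves both propositions.

## 4 TREE DEPTH AS A LOWER BOUND UNDER REMASKING

### 4.1 Adaptive Planners on Arbitrary Graphs

**Theorem 1** (Exact round count with remasking). *Let $G$ be any graph and let $q\ge3$. For almost every pairwise model on $G$, every $x$-trajectory of every exact planner has at least $\mathrm{td}(G)$ rounds. Consequently,*

$$\boxed{\min_{\text{exact planners}}\ \max_{\text{runs}}\ (\text{number of rounds})=\mathrm{td}(G).}$$

**Proof sketch.** Regard the nonempty contexts of a short trajectory as colors. A minimal connected set whose tree depth exceeds its number of colors by at least two splits into connected sides $A$ and $B$. Each side can be extended to reach every color in two ways that are disjoint outside that side. The four resulting sets have no common vertex. Three symbols suffice to make them the supports of the ground states of a trap. See Appendix B.

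### 4.2 Adaptive Planners for Ising Models

**Theorem 2** (Binary spins). *For almost every Ising model on $G$, the length $R$ of every $x$-trajectory of every exact planner satisfies:*

*(a) $R\ge\mathrm{td}(F)$ for every minor $F$ of $G$ that is a forest or a complete graph;*

*(b) $R\ge k/100$ if the $k\times k$ grid is a minor of $G$;*

*(c) $\mathrm{td}(G)\le CR^{10}\log^{C}(R+2)$ for an absolute constant $C$.*

In particular, almost every fully connected ferromagnet needs $n$ rounds, so deterministic remasking gives no speedup over sequential sampling. Part (b) is tight up to a constant, because repeated bisection shows that the $k\times k$ grid has tree depth $O(k)$.

**Proof sketch.** Two adjacent, disjoint, connected sets that meet the same contexts give a binary trap. Appendix C.1 finds such sets in each case.

### 4.3 Fixed Schedules for Ising Models

**Theorem 3** (Fixed masks on arbitrary graphs). *Let $\mu$ be a ferromagnet on $G$ with $h_v<-\sum_{u:uv\in E}J_{uv}$ for every $v$. If a finite mixture of fixed schedules has output law $\mu$, then each schedule of positive weight has at least $\mathrm{td}(G)$ rounds. Moreover, for almost every Ising model on $G$, every exact fixed schedule has at least $\mathrm{td}(G)$ rounds.*

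**Proof sketch.** In this field regime, conditional means are increasing and supermodular in the context. Every round then contributes an error of the same sign to the expectation of $\exp(\sum_vX_v)$. Exactness forces all these errors to vanish, and the draws that influence the output yield a commit-once schedule. See Appendix C.2.

## 5 EXAMPLES

**Tuned ferromagnets.** The commit-once theorem of Anonymous (2027) holds for every ferromagnet. With remasking, no lower bound that tends to infinity with tree depth holds for every ferromagnet.

**Theorem 4** (Five rounds at linear tree depth). *For every $k\ge1$ there is a ferromagnet on $4k$ spins, whose graph has tree depth $k+1$, for which a fixed five-round schedule is exact. Each spin is drawn at most twice.*

**Proof sketch.** Take $K_{k,k}$ with sides $A$ and $C$ and weak couplings, and attach two leaves to each vertex of $C$. Drawing the leaves independently biases a subsequent draw of $C$. We tune $k$ fields so that this bias cancels the effect on $A$ of the missing dependence within $C$. Then $A$ has the correct law, and two more rounds redraw the rest.

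**Random masks.** If the schedule is chosen at random, the target needs no exact tuning.

**Theorem 5** (Three rounds on an open set). *Let $G$ be obtained from any graph $G_0$ by attaching four leaves to each vertex. Each ferromagnet in some nonempty open set of parameters on $G$ is the output law of a mixture of fixed three-round schedules. The mixture weights depend on the target.*

Take $G_0=K_k$, so that $n=5k$. At almost every point of this open set, three randomized rounds suffice, while Theorem 2 forces $n/5$ rounds for deterministic planners. Appendix D proves both theorems.

## 6 CONCLUSION

For generic pairwise targets with at least three symbols, tree depth remains the exact worst-case cost of deterministic parallel sampling when remasking is allowed. For generic Ising targets we proved this equality for fixed schedules on all graphs, and for adaptive planners on forests and complete graphs. We have not proved it for adaptive Ising planners on all graphs, where our bound is only polynomial. The examples show that special parameters or randomized masks can remove the dependence on tree depth. All our lower bounds concern exact sampling with a bounded number of rounds and give no uniform bound on approximation error.

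# A PROOFS OF THE REDUCTION TO TRAPS

*Proof of Proposition 1.* For a given planner, each output probability is a finite sum of products of conditionals. It is therefore real analytic in $\theta$ on the whole parameter space, as is $\mu(x)$. If the planner is not universal, the difference of these functions is not identically zero for some $x$. Its zero set then has measure zero. There are countably many planners, so the union of these null sets is null. ∎

*Proof of Proposition 2.* Suppose that $(U,\Phi)$ is a trap for the contexts $S_1,\dots,S_R$. Let $\mu_\beta\propto e^{-\beta\Phi}$ with $\beta>0$. This is a pairwise model on $G$, and $\mu_\beta(\mathbf 0)\le e^{-\beta}$.

Fix $t$ and $i\notin S_t$. We claim that some minimizer of $\Phi$ subject to $x_{S_t}=0$ has $x_i=0$. If $S_t$ meets $U$, conditions 1 and 2 show that $\mathbf 0$ is such a minimizer. Otherwise, take a configuration from condition 3 and set it to zero outside $U$.

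A minimizer has conditional probability at least $q^{-n}$. The $\mathbf 0$-trajectory contains at most $nR$ draws, so it has probability at least $q^{-n^2R}$. Universality gives $q^{-n^2R}\le e^{-\beta}$ for all $\beta>0$, a contradiction. ∎

Relabeling the symbols at each vertex preserves universality. Proposition 2 therefore applies to the contexts of every $x$-trajectory. Since $S_1=\emptyset$, a trajectory of length $R$ has at most $R-1$ nonempty contexts.

# B PROOF OF THE TREE-DEPTH BOUND

We show that any $r\le\mathrm{td}(G)-2$ subsets of $V$ admit a trap when $q\ge3$. Connected sets are always nonempty, and the given subsets are counted with multiplicity.

## B.1 A Minimal Region

Given a connected set $U$, call the nonempty intersections of the given sets with $U$ its *colors*. For $C\subseteq U$, let $\mathrm{miss}(C)$ be the number of colors disjoint from $C$. Call $C$ *full* if $\mathrm{miss}(C)=0$.

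**Lemma 1** (Minimal region). *If $r\le\mathrm{td}(G)-2$, there is a connected set $U$ with $|U|\ge2$ and $\rho\ge0$ colors that has the following property. For every $X\subseteq U$ with $1\le|X|\le\rho+1$, some component $M$ of $G[U]-X$ satisfies $\mathrm{miss}(M)<|X|$.*

*Proof.* Let $\rho(W)$ count the given sets that meet $W$. Choose an inclusion-minimal connected $U$ with $\mathrm{td}(G[U])\ge\rho(U)+2$. Some component of $G$ satisfies this inequality, so $U$ exists, and $|U|\ge2$. Put $\rho=\rho(U)$.

Deleting a vertex lowers tree depth by at most one. Hence some component $M$ of $G[U]-X$ has tree depth at least $\rho+2-|X|\ge1$. Minimality gives $\rho(M)\ge\mathrm{td}(G[M])-1\ge\rho+1-|X|$. ∎

For the rest of this appendix we work inside $G[U]$. Write $N(C)$ for the set of neighbors of $C$ in $U\setminus C$. A connected set $C\ne U$ is *confined* if $|N(C)|\le\mathrm{miss}(C)$. A connected set is *linked* if no confined set contains it. Connected supersets of linked sets are linked.

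**Lemma 2** (Two linked sides). *The set $U$ has a partition into two linked sets.*

*Proof.* It suffices to find two disjoint linked sets, since we can then add adjacent vertices one at a time until they cover $U$. If no confined set exists, take two distinct singletons.

Otherwise, choose a confined set $C$ with $\mathrm{miss}(C)$ least, and inclusion-maximal subject to this. Put $X=N(C)$. Then $1\le|X|\le\mathrm{miss}(C)\le\rho$, and $C$ is a component of $G[U]-X$. Lemma 1 gives a component $M$ with

$$\mathrm{miss}(M)<|X|\le\mathrm{miss}(C).$$

Thus $M\ne C$, so $M$ is disjoint from $C\cup X$. A confined superset of $M$ would miss fewer colors than $C$, so $M$ is linked.

Pick $v\in X$. A confined superset of $C\cup\{v\}$ would miss no more colors than $C$ and would strictly contain it. This contradicts the choice of $C$, so $C\cup\{v\}$ is also linked. ∎

## B.2 Two Extensions of a Linked Set

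**Lemma 3** (Disjoint extensions). *If $A$ is linked, then $U\setminus A=Z_0\sqcup Z_1$ for possibly empty sets $Z_0,Z_1$ such that $A\cup Z_0$ and $A\cup Z_1$ are both connected and full.*

*Proof.* Let $(T_j)_{j\in K}$ be the colors missed by $A$. Suppose that $\emptyset\ne I\subseteq K$ and that $X\subseteq U\setminus A$ meets every path from $\bigcup_{j\in I}T_j$ to $A$. The component $C$ of $G[U]-X$ containing $A$ misses these colors and is not confined. Hence

$$|X|\ge|N(C)|>\mathrm{miss}(C)\ge|I|.\tag{1}$$

Add a source for each $j\in K$, with arcs to the vertices of $T_j$. By (1), separating these sources from $N(A)$ in $G[U]-A$ requires deleting at least $|K|$ sources or vertices. Menger's theorem gives disjoint paths $P_j$ in $U\setminus A$, one for each $j\in K$, with $P_j$ starting in $T_j$ and ending in $N(A)$.

We grow disjoint sets $Z_0,Z_1\subseteq U\setminus A$, initially empty, and write $Z=Z_0\cup Z_1$. We maintain three invariants.

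1. Both $A\cup Z_0$ and $A\cup Z_1$ are connected.
2. Each $Z\cap P_j$ is a final segment of $P_j$, possibly empty. If $P_j\not\subseteq Z$, its last vertex $x_j$ outside $Z$ has a neighbor in $A\cup Z_0$ and a neighbor in $A\cup Z_1$.
3. If $P_j\subseteq Z$, then $T_j$ meets both $Z_0$ and $Z_1$.

These hold initially. Suppose that $I=\{j:P_j\not\subseteq Z\}$ is nonempty. For $j\in I$, let $P_j^-$ be the part of $P_j$ strictly before $x_j$. Put

$$X=\{x_j:j\in I\},\qquad T=\bigcup_{j\in I}(T_j\cup P_j^-).$$

Since $|X|=|I|$, (1) shows that $G[U]-X$ contains a path from $T$ to $A\cup Z$. Take a shortest one, $y_0,\dots,y_m$, allowing $m=0$. Its internal vertices avoid $T\cup X\cup Z\cup A$, so they lie on no $P_j$. Choose $i\in\{0,1\}$ with $y_m\in A\cup Z_i$.

*Case 1: $y_0\in P_j^-$ for some $j\in I$.* Here $m\ge1$. Add $y_1,\dots,y_{m-1}$ to $Z_i$. Add the vertices of $P_j$ after $y_0$, up to and including $x_j$, to $Z_{1-i}$. Invariant 2 at $x_j$ keeps $A\cup Z_{1-i}$ connected. The new last unassigned vertex of $P_j$ is $y_0$. Its successor on $P_j$ and $y_1$ are the two required neighbors.

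*Case 2: $y_0$ lies on no $P_j^-$.* Then $y_0\in T_j$ for some $j\in I$, so $y_0\notin A$. Either $m=0$ and $y_0\in Z_i$, or $y_0$ is unassigned and lies on none of the paths. Add $y_0,\dots,y_{m-1}$ to $Z_i$, and add all unassigned vertices of $P_j$ to $Z_{1-i}$. Connectivity is preserved as before. Now $T_j$ meets $Z_i$ at $y_0$ and meets $Z_{1-i}$ at the first vertex of $P_j$.

In both cases the other paths are unaffected and $Z$ grows. The process therefore ends with $I=\emptyset$, and both extensions are then full. Finally, add each remaining vertex, in a suitable order, to an extension adjacent to it. ∎

## B.3 A Trap with Three Symbols

*Proof of Theorem 1.* The elimination-forest schedule is exact for every pairwise model and has $\mathrm{td}(G)$ rounds (Anonymous, 2027, Theorem 2). By Appendix A, the lower bound follows once we construct a trap for any $r\le\mathrm{td}(G)-2$ sets.

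Lemmas 1–3 give a connected set $U=A\sqcup B$, with $A$ and $B$ connected, and decompositions $A=A_0\sqcup A_1$ and $B=B_0\sqcup B_1$ such that

$$A\cup B_0,\qquad A\cup B_1,\qquad B\cup A_0,\qquad B\cup A_1\tag{2}$$

are connected and full. Call an edge *mixed* if it joins $A_0$ to $A_1$ or $B_0$ to $B_1$. Let $m_A$ and $m_B$ count the mixed edges in $A$ and in $B$.

Call a configuration on $U$ *admissible* if it obeys the following vertex and edge constraints.

1. Only the symbols $0,1,2$ occur.
2. On an edge within $A$ or within $B$, either both ends equal $2$ or neither does.
3. On a mixed edge, the ends are not both $1$. On any other edge within $A$ or within $B$, either both ends equal $1$ or neither does.
4. On an edge between $A$ and $B$, the ends are not both $2$. If one end is $1$, the other is $2$.

Suppose that a vertex of $B_i$ equals $1$ in an admissible configuration. Since $A\cup B_i$ is connected, constraint 3 carries this value to a neighbor of $A$. Constraints 4 and 2 then give $x_A\equiv2$. The same holds with the sides exchanged. The two sides are adjacent, so they cannot both contain a $2$. Thus every admissible configuration has one of three forms:

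- $x_U\equiv0$;
- $x_A\equiv2$ and $x_B\in\{0,1\}^B$;
- $x_B\equiv2$ and $x_A\in\{0,1\}^A$.

Fix $a\in A$ and $b\in B$. Let $\ell(x)$ count the mixed edges with an end equal to $1$, and let $\mathrm{viol}(x)$ count violated constraints. Define

$$\Phi(x)=(m_B-1)\mathbf 1\{x_a=2\}+(m_A-1)\mathbf 1\{x_b=2\}-\ell(x)+(m_A+m_B+2)\,\mathrm{viol}(x).$$

This is a sum of vertex and edge terms. It vanishes at $\mathbf 0$ and is nonnegative on inadmissible configurations. On an admissible configuration with $x_A\equiv2$,

$$\Phi(x)=\#\{\text{mixed edges of }B\text{ with both ends }0\}-1.$$

This equals $-1$ exactly when $x_B$ changes value across every mixed edge and across no other edge of $B$. Since $B$ is connected, that means $x_B=\mathbf 1_{B_0}$ or $x_B=\mathbf 1_{B_1}$. Both choices are admissible. The case $x_B\equiv2$ is symmetric.

Hence $\Phi=-1$ on exactly four configurations of $U$, whose supports are the sets in (2), and $\Phi\ge0$ elsewhere. Each support is full, and each vertex of $U$ lies outside one of them. So $(U,\Phi)$ is a trap. ∎

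# C PROOFS FOR ISING MODELS

## C.1 Adaptive Planners

A *split* for a family of sets is a pair of disjoint connected sets $A,B$, joined by an edge $ab$ with $a\in A$ and $b\in B$, such that each set in the family meets both or neither. On $\{0,1\}^{A\cup B}$, put

$$\Phi(x)=2\,\#\{\text{edges within }A\text{ or within }B\text{ whose ends differ}\}-\mathbf 1\{x_a\ne x_b\}.$$

Its only negative value is $-1$, attained at $\mathbf 1_A$ and $\mathbf 1_B$. Thus a split gives a binary trap.

The absence of splits passes to minors. Assign a vertex of the minor to a set whenever its branch set meets that set. Any split of the minor then lifts to a split of the original graph.

**Lemma 4** (Grids). *If $r$ subsets of the $k\times k$ grid have no split, then $k\le100r+1$.*

*Proof.* We induct on $r$. If $r=0$, any edge is a split, so $k\le1$. Let $r\ge1$ and suppose that $k>100r+1$. Call $(x,y)\in\{1,\dots,k\}^2$ *interior* if $3\le x,y\le k-2$.

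Suppose first that some $j\ge1$ of the sets together contain fewer than $96j$ interior vertices. At least $k-100j$ rows and $k-100j$ columns of the interior avoid those vertices. They contain a $(k-100j)\times(k-100j)$ grid minor that meets at most $r-j$ sets. Induction gives $k\le100r+1$, a contradiction.

Otherwise, Hall's theorem assigns to each set $96$ of its interior vertices, disjointly. Divide each assignment into two groups of $48$. Haxell's theorem (2001) states that a graph of maximum degree at most $\Delta$, partitioned into groups of size at least $2\Delta$, has an independent set containing one vertex of each group. Apply it with $\Delta=24$, joining vertices at $\ell_\infty$ distance at most $2$. We obtain two representatives of each set, with all representatives at mutual distance at least $3$. Designate one of each pair for $A$ and the other for $B$.

Start with two disjoint connected combs:

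$$A=\{y=1\}\cup\{x\equiv1\!\!\pmod 4,\ y<k\},\qquad B=\{y=k\}\cup\{x\equiv3\!\!\pmod 4,\ y>1\}.$$

A representative in an even column is adjacent to both combs, so add it to its designated one. If a representative $(x,y)$ lies in the wrong comb, reroute that comb through $(x-1,y-1),(x-1,y),(x-1,y+1)$. Then give $(x,y)$ and $(x+1,y)$ to the other comb, which contains $(x+2,y)$.

These changes occur in disjoint $3\times3$ boxes, and only representatives are removed from a comb. So $A$ and $B$ remain disjoint and connected. They are adjacent in column $1$, and both meet every set. This is a split, a contradiction. ∎

*Proof of Theorem 2.* By Appendix A, the $r\le R-1$ nonempty contexts have no split in $G$ or in any minor.

(a) Suppose that a forest minor has tree depth at least $r+2$. Lemma 1 gives a subtree $U$ in which deleting any vertex leaves a full component. From each vertex, draw an arrow along the edge to such a component. There are $|U|$ arrows and $|U|-1$ edges, so some edge carries two arrows. Its two sides in $U$ are full and form a split.

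Suppose next that $K_h$ is a minor and $r\le h-2$. Impose $\sum_vz_v=0$ on $z\in\mathbb R^h$, together with $\sum_{v\in S}z_v=0$ for each of the $r$ sets. These equations have a nonzero solution. Its positive and negative supports are nonempty and form a split.

(b) Lemma 4 gives $k\le100(R-1)+1$.

(c) A graph without a $g\times g$ grid minor has treewidth $O(g^9\operatorname{polylog}g)$ (Chuzhoy & Tan, 2021). There is also a constant $C'$ such that, for $a,b\ge2$, tree depth at least $C'ab\log a$ forces either treewidth at least $a$ or a subtree of tree depth at least $b$ (Czerwiński et al., 2019). By (a) and (b), we may apply these with $g=100R+1$ and $b=R+1$. ∎

## C.2 Fixed Schedules

We now use $\pm1$ spins.

**Lemma 5** (Strict GHS inequality). *In a ferromagnet on a connected graph with all fields strictly negative, every covariance and every third joint cumulant of spins is strictly positive. Repeated indices are allowed.*

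*Proof.* Flip all spins, so that the fields $g_v$ are positive. We must show that covariances are positive and third cumulants $u_{ijk}$ are negative. Take four independent copies and, at each vertex, apply the orthogonal transformation

$$\begin{pmatrix}\alpha\\\beta\\\gamma\\\delta\end{pmatrix}=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}\begin{pmatrix}X^1\\X^2\\X^3\\X^4\end{pmatrix}.$$

Then $\mathbb E[\beta_i\beta_j]=\mathrm{Cov}(X_i,X_j)$ and $\mathbb E[\beta_i\gamma_j\delta_k]=-u_{ijk}/2$. The joint weight is

$$\exp\Big(\sum_{uv}J_{uv}(\alpha_u\alpha_v+\beta_u\beta_v+\gamma_u\gamma_v+\delta_u\delta_v)+2\sum_vg_v\alpha_v\Big).$$

At one vertex, the sixteen possible vectors are the eight with a single nonzero entry $\pm2$ and the eight sign vectors with $\alpha\beta\gamma\delta=1$. The sum of a monomial over these vectors is positive if its four exponents have equal parity, and zero otherwise. After expanding the exponential, every term in either expectation is therefore nonnegative.

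For the covariance, a $\beta$-path from $i$ to $j$ gives a positive term. For the cumulant, take a $\beta$-path from $i$ to $k$, a $\gamma$-path from $j$ to $k$, and the field factor $\alpha_k$. ∎

*Proof of Theorem 3.* Call a function of spins *strict on $L$* if it depends only on $x_L$, and all its first differences and mixed second differences in $L$ are positive. We identify it with its multi-affine extension, whose corresponding derivatives are positive on the solid cube.

Fix a schedule with $R$ rounds and output law $\nu$. Set $S_{R+1}=L_{R+1}=V$ and $f_{R+1}(x)=f(x)=\exp(\sum_vx_v)$. Let $f_t(x_{S_t})$ be the expected value of $f$ at the output, given the context in round $t$. In particular $f_1=\mathbb E_\nu f$.

**Strictness propagates backward.** Assume that $f_{t+1}$ is strict on $L_{t+1}\subseteq S_{t+1}$. For $i\in L_{t+1}$ and $z\in[-1,1]^{S_t}$, define a function $y_i(z)$ and a parent set as follows.

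- If $i\in S_t$, let $y_i(z)=z_i$, with parent set $\{i\}$.
- If $i\in D_t$, let $K_i$ be its component in $G-S_t$. Let $y_i(z)$ be the mean of $X_i$ in the ferromagnet on $K_i$ with fields $h_v+\sum_{u\in S_t}J_{uv}z_u$. Its parent set consists of the neighbors of $K_i$ in $S_t$.

All these fields are negative. By Lemma 5, in the second case every first and second derivative of $y_i$ in its parents is positive.

Let $L_t$ be the union of the parent sets. On spin configurations, $f_t$ agrees with $F(z)=f_{t+1}(y(z))$. The first derivatives of $F$ in $L_t$ are positive. For distinct $u,w\in L_t$,

$$\partial_u\partial_wF=\sum_{i\ne j}(\partial_i\partial_jf_{t+1})\,\partial_uy_i\,\partial_wy_j+\sum_i(\partial_if_{t+1})\,\partial_u\partial_wy_i.$$

All terms are nonnegative. If $u$ and $w$ are parents of distinct vertices, the first sum is positive. Otherwise they are parents of one drawn vertex, and the second sum is positive. Integration shows that $f_t$ is strict on $L_t$.

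**Errors have one sign.** Put $\Delta_t=\mathbb E_\mu f_{t+1}-\mathbb E_\mu f_t$. Condition $\mu$ on $X_{S_t}$, and list $L_{t+1}\cap D_t$ as $i_1,\dots,i_s$. Starting from $f_t=f_{t+1}(y)$, replace the means $y_{i_1},\dots,y_{i_s}$ by the spins $X_{i_1},\dots,X_{i_s}$ one at a time. By multi-affinity, step $\ell$ changes the conditional expectation by

$$\mathrm{Cov}\big(X_{i_\ell},\ \partial_{i_\ell}f_{t+1}(X_{i_1},\dots,X_{i_{\ell-1}},y_{i_{\ell+1}},\dots,y_{i_s})\ \big|\ X_{S_t}\big),$$

where the retained coordinates are suppressed. The second argument is increasing, so FKG makes this covariance nonnegative. Thus $\Delta_t\ge0$.

If two listed vertices share a component of $G-S_t$, list them first. The step $\ell=2$ is then a positive multiple of their conditional covariance, so $\Delta_t>0$.

We have $\mathbb E_\mu f-\mathbb E_\nu f=\sum_t\Delta_t$. In a mixture with output law $\mu$, every schedule of positive weight must therefore have all $\Delta_t=0$. For such a schedule, the vertices of $L_{t+1}\cap D_t$ lie in distinct components of $G-S_t$.

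**Extracting an elimination order.** Put $P_t=L_{t+1}\setminus(L_1\cup\dots\cup L_t)$. Since $L_1=\emptyset$ and $L_{R+1}=V$, the sets $P_1,\dots,P_R$ are disjoint and cover $V$. Write $P_{<t}=\bigcup_{s<t}P_s=L_1\cup\dots\cup L_t$.

A retained vertex of $L_{t+1}$ belongs to $L_t$, so $P_t\subseteq L_{t+1}\cap D_t$. For $i\in P_t$, all outside neighbors of $K_i$ lie in $L_t\subseteq P_{<t}$. The component of $i$ in $G-P_{<t}$ is therefore contained in $K_i$. Hence $P_t$ meets each component of $G-P_{<t}$ at most once, and deleting it lowers tree depth by at most one. It follows that $\mathrm{td}(G)\le R$.

Finally, this shows that a fixed schedule with fewer than $\mathrm{td}(G)$ rounds is not universal. Proposition 1 gives the almost-everywhere statement. ∎

# D PROOFS FOR THE EXAMPLES

## D.1 The Bias Produced by Two Leaves

Consider a spin $c$ with field $t$, joined with coupling $1$ to two leaves $w,w'$ that each have field $b$. Let $p(t)$ be its true mean. Let $\varphi(t)$ be its mean when the leaves are drawn independently from their marginals and $c$ is then drawn given both.

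The conditional mean of $c$ is $\tanh(t+w+w')$. In its multi-affine expansion, the coefficient of $ww'$ is

$$\eta(t)=\frac{\tanh(t+2)+\tanh(t-2)-2\tanh t}{4}=\frac{\sinh2t}{2}\Big(\frac1{\cosh2t+\cosh4}-\frac1{\cosh2t+1}\Big).$$

The leaves have the correct means under both procedures, so

$$\varphi(t)-p(t)=-\eta(t)\,\mathrm{Cov}(w,w').\tag{3}$$

The covariance is positive, because the leaves are conditionally independent given $c$ and their conditional means strictly increase with $c$. The only zero of $\eta$ is a simple zero at $0$. Thus $\varphi(0)=p(0)$ and $\varphi'(0)\ne p'(0)$, while $\varphi(t)\ne p(t)$ for $t\ne0$.

## D.2 Five Fixed Rounds

*Proof of Theorem 4.* Let $A=\{a_1,\dots,a_k\}$ and $C=\{c_1,\dots,c_k\}$. Join $a_i$ to $c_j$ with coupling $\varepsilon j$. Attach two leaves to each $c_j$ with coupling $1$, and call the set of leaves $W$. The fields are $0$ on $A$, $t_j$ on $c_j$, and $b$ on $W$. The graph contains $K_{k,k}$, which has tree depth $k+1$, and deleting $C$ leaves isolated vertices. Its tree depth is therefore $k+1$.

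Use the following schedule.

| Round | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Context | $\emptyset$ | $W$ | $C$ | $A$ | $A\cup C$ |
| Draw | $W$ | $C$ | $A$ | $C$ | $W$ |

Rounds 4 and 5 each draw one vertex from every remaining component, so they sample the true joint conditionals. It suffices to make the law of $X_A$ correct after round 3.

Put $Q=\sum_jjX_{c_j}$ and $Y=\tanh(\varepsilon Q)/\varepsilon$, extended analytically by $Y=Q$ at $\varepsilon=0$. Given $X_C$, the spins of $A$ are independent with mean $\varepsilon Y$, under both the target and the sampler. Each probability for $X_A$ is thus the expectation of a polynomial of degree at most $k$ in $Y$. It suffices to match the first $k$ cumulants of $Y$.

Let $F_m(\varepsilon,\mathbf t)$ be the $m$th cumulant of $Y$ after round 2 minus its $m$th cumulant under $\mu$. This function is analytic near $(0,\mathbf 0)$. Let $\kappa_m(p)$ be the $m$th cumulant of a spin with mean $p$. Since $\kappa_1=p$ and $\kappa_{m+1}=(1-p^2)\kappa_m'$, it is a polynomial of degree $m$.

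At $\varepsilon=0$ the $k$ stars are independent under both laws, so

$$F_m(0,\mathbf t)=\sum_{j=1}^kj^m\big[\kappa_m(\varphi(t_j))-\kappa_m(p(t_j))\big].$$

Consequently $F_m(0,\mathbf 0)=0$, and

$$\frac{\partial F_m}{\partial t_j}(0,\mathbf 0)=j^m\,\kappa_m'(p(0))\,\big(\varphi'(0)-p'(0)\big).$$

The value $p(0)=\tanh\big(2\operatorname{artanh}(\tanh1\cdot\tanh b)\big)$ is strictly increasing in $b$. Choose $b$ so that it avoids the finitely many roots of $\kappa_1',\dots,\kappa_k'$. The Jacobian is then a Vandermonde matrix with rows and columns scaled by nonzero numbers, so it is invertible.

The implicit function theorem gives fields $\mathbf t(\varepsilon)$ with $F_1=\dots=F_k=0$ for all sufficiently small $\varepsilon$. Any such $\varepsilon>0$ yields the required ferromagnet. ∎

## D.3 Three Randomized Rounds

*Proof of Theorem 5.* Let $C=V(G_0)$. Define a base point at which the couplings on $G_0$ and the fields on $C$ are zero, and all leaf couplings are $1$. At each vertex of $C$, give one pair of leaves field $+1$ and the other pair field $-1$. Label the pairs by these signs.

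For $\sigma\in\{\pm1\}^C$, define a fixed schedule:

1. Draw the pair labeled $\sigma_v$ at each $v\in C$.
2. Draw $C$ given these leaves.
3. Keep only $C$ and draw all leaves.

Let $\lambda_\sigma$ be the law of $X_C$ after round 2. The last round samples the true joint conditional of the leaves. It therefore suffices to write the marginal $\mu_C$ as a convex combination of the $\lambda_\sigma$.

At the base point, $\mu_C$ is uniform. Summing out the masked pair at $v$ gives $v$ a nonzero effective field. By (3) and spin-flip symmetry, $\lambda_\sigma$ is the product law with means $\sigma_v\delta$ for some $\delta\ne0$. The two one-spin laws with means $\pm\delta$ form a basis of $\mathbb R^2$. Their tensor products $\lambda_\sigma$ therefore form a basis of the signed measures on $\{\pm1\}^C$, and

$$\mu_C=2^{-|C|}\sum_\sigma\lambda_\sigma.$$

All these laws depend continuously on the parameters. In a neighborhood of the base point, the $\lambda_\sigma$ remain a basis and the coefficients of $\mu_C$ remain positive. The coefficients sum to one because all the laws have mass one. Intersecting this neighborhood with the set where every coupling is positive gives the required nonempty open set. ∎
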